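# Belief Propagation with Short Probes: A $p^{-2/3}$ Threshold for Locally Tree-Like Noisy-OR Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare belief propagation (BP) with exact inference for fault diagnosis in bipartite noisy-OR networks. Suppose that fault priors are at most $p$, probes have length at most $k$, and inhibition probabilities are bounded away from 1. On every locally tree-like network of this kind, with arbitrary node degrees and an arbitrary common leak, the bit error rate of BP after polynomially many rounds in $1/p$ exceeds the optimum by $O(p\,(kp^{2/3})^{1/6})$. The excess is thus negligible compared with $p$ when $k=o(p^{-2/3})$. This exponent is sharp. For all small $p$, there are large locally tree-like noiseless networks with $k=O(p^{-2/3})$ on which any fixed number of BP rounds leaves an excess of order $p$. We also show that, in large random networks with a fixed number of probes per node, lengthening probes beyond an explicit value cannot reduce the error of BP.

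## 1 Introduction

An end-to-end probe fails, up to noise, when some component on its path is faulty. Rish [17] modelled diagnosis from such probes by a bipartite noisy-OR network and ran belief propagation on it. Her experiments indicated that BP is accurate when faults are rare, and that short probes give lower errors than long ones. She left the second observation unexplained. Her lower bound concerns the optimal diagnosis, so it does not say how much of the error is due to BP.

We determine the scale of probe lengths up to which BP is essentially as good as exact inference on all locally tree-like networks. With fault priors at most $p$ and inhibition probabilities bounded away from 1, this scale is $p^{-2/3}$. Below it, BP is optimal up to an additive $o(p)$, even if some nodes lie on arbitrarily many probes. At a constant multiple of it, BP with any fixed number of rounds can lose a constant multiple of $p$. Errors should be compared with $p$, since declaring every node OK has error at most $p$.

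The exponent has a simple source. When the leak is small, a healthy node sees three given probes fail with probability about $(kp)^3$, which is much less than $p$ exactly when $k\ll p^{-2/3}$. In that range, the uncertain nodes lie on at most two failed probes, and diagnosis resembles matching in a graph. This graph need not be subcritical, since a failed probe can have about $k^2p\gg1$ competing explanations.

BP for disjunctive tests has been studied by the cavity method [13] and experimentally [5]. Montanari [14] related the exact marginals on random sparse networks to fixed points of density evolution, without identifying the fixed point. Optimality of BP is known in regimes of block models and crowdsourcing [15, 16, 20], where the interactions are different. Rigorous group testing results on restricted test sizes [6, 7] and on constant priors [9] mainly concern the number of tests needed for exact recovery. Evidence for computational gaps with long tests is given in [4]. We know of no earlier comparison of BP with exact inference that covers arbitrary tree-like noisy-OR networks.

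Several ingredients have predecessors. Lemma 3 adapts the monotonicity of the Bethe potential [10] and of Bowen's $f$-invariant [3]. Lemma 4 is a quantitative, averaged relative of Vontobel's concavity of the Bethe entropy for matchings [19]. Section 4.4 follows the correlation decay arguments for matchings and edge covers [8, 11]. The lower bound uses planted three-dimensional matching, whose hard phase was predicted in [1]; see [18] for recent work on that model. Our proof of the lower bound is a form of the Maxwell construction [12].

## 2 Background

There are $n$ nodes with independent states $X_i\in\{0,1\}$, where $P(X_i=1)=p_i$ is the prior fault probability. Probe $a$ passes through a set $\partial a$ of nodes, and $\partial i$ is the set of probes through node $i$. Outcomes are independent given the states, with

$$P(T_a=0\mid \mathbf x)=q_{leak}\prod_{i\in\partial a}q_{ia}^{x_i}.$$

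Put $\ell=1-q_{leak}$. Equivalently, a faulty node $i$ *fires* probe $a$ with probability $1-q_{ia}$, a leak fires it with probability $\ell$, and $T_a=1$ (the probe *fails*) if anything fires it. Let $Y_{ia}$ indicate that $i$ fires $a$.

A *$(p,k,q)$-network* is one with $0<p_i\le p$, $|\partial a|\le k$ and $q_{ia}\le q<1$. The leak, the number of probes and the degrees $c_i=|\partial i|$ are unrestricted. Distances are measured in the bipartite graph of nodes and probes. Logarithms are natural, and $h$ is the binary entropy function.

## 3 Probabilistic Diagnosis and Belief Propagation

Let $\mu_i=P(X_i=1\mid\mathbf T)$. Thresholding $\mu_i$ at $1/2$ minimizes the bit error rate, which is the expected fraction of misdiagnosed nodes. Call this minimum $BER^*$.

Let $b_i$ be the belief after $t$ parallel rounds of BP started from the priors, and let $BER_t$ be the error of thresholding it. Call $i$ *regular* if its neighborhood of radius $2t$ is a tree. In that case

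$$b_i=P(X_i=1\mid T_a:\ \mathrm{dist}(i,a)<2t).$$

Let $\beta_t$ be the fraction of nodes that are not regular. A sequence of networks is *locally tree-like* if $\beta_t\to0$ for every fixed $t$.

## 4 Upper Bound on the Excess Error

**Theorem 1.** *For every $q<1$ there is a constant $C$ with the following property. For every $(p,k,q)$-network and every $t\ge Cp^{-9}$, writing $\gamma=kp^{2/3}$,*

$$\frac1n\sum_iE(b_i-\mu_i)^2\le Cp\gamma^{1/3}+\beta_t,\qquad BER_t-BER^*\le Cp\gamma^{1/6}+\beta_t .$$

Throughout this section, $C$ denotes constants that depend only on $q$. It suffices to show that

$$\Phi:=\frac1n\sum_{i\text{ regular}}E(b_i-\mu_i)^2\le Cp\gamma^{1/3}.$$

Indeed, the excess error at a regular node is at most

$$2E\big[|b_i-\mu_i|\,1\{\max(b_i,\mu_i)\ge\tfrac12\}\big]\le4\big(p\,E(b_i-\mu_i)^2\big)^{1/2}.$$

Since $\Phi\le p$, we may assume that $\gamma$ is small in terms of $q$. Then $p$ and $kp=\gamma p^{1/3}$ are small too. Put

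$$\omega=\ell+kp,\qquad \varepsilon=\omega p^{-1/3}.$$

In Sections 4.1–4.4 we assume $\ell\le\gamma^{2/3}p^{1/3}$, so that $p^{2/3}\le\varepsilon\le2\gamma^{2/3}$, and we prove $\Phi\le Cp\sqrt\varepsilon$. Section 4.5 treats larger leaks.

In Sections 4.1–4.3 we work on the computation tree (universal cover) of the network, which carries its own noisy-OR model with the same parameters. Sums over vertices or edges range over the finite network, and each term is evaluated at any one copy in the tree.

### 4.1 What a node learns from its own probes

Let $N_i$ be the number of failed probes through $i$, and put

$$H_i=h\big(P(X_i=1\mid T_{\partial i})\big),\quad v_{ia}=E\,\mathrm{Var}(X_i\mid T_{\partial i\setminus a}),\quad \rho_i=\frac{p_i}{1-p_i}\prod_{a\in\partial i:\,T_a=0}q_{ia}.$$

Call $i$ *marked* if $N_i\ge3$, or if $N_i=2$ and $\rho_i<p^8$. Call it a *hub* if $c_i>p^{-1/3}$.

**Lemma 2.** *(a) $\Gamma:=\sum_iE[N_iH_i1\{i\text{ marked}\}]\le Cnp\varepsilon^{3/2}$, and $\sum_iE[N_iH_i]\le Cn\sqrt p$.*

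*(b) Every node satisfies $\sum_{a\in\partial i}v_{ia}\le Cp$, and every hub satisfies $\sum_{a\in\partial i}\sqrt{v_{ia}}\le Cp^2$.*

*Proof.* Write $c=c_i$. Let $A(\tau)$ and $B(\tau)$ be the probabilities that $T_{\partial i}=\tau$ jointly with $X_i=1$ and $X_i=0$, respectively. If $\tau$ has $|\tau|=j$ failures, then $A\le pq^{c-j}$ and $B\le\omega^j$. Using $\binom cjx^{c-j}\le(1-x)^{-j}$, we obtain, whenever $\omega$ is small,

$$\sum_{|\tau|\ge J}|\tau|\sqrt{AB}\le\sqrt p\sum_{j\ge J}j\Big(\frac{\sqrt\omega}{1-\sqrt q}\Big)^j\le C\sqrt p\,\omega^{J/2}\qquad(1\le J\le6).\tag{1}$$

Since $h(x)\le2\sqrt{x(1-x)}$, the outcome $\tau$ contributes at most $2\sqrt{AB}$ to $EH_i$. Taking $J=1$ gives the second bound in (a). Taking $J=3$ bounds the part of $\Gamma$ with $N_i\ge3$, because $\sqrt{p\omega^3}=p\varepsilon^{3/2}$. If $N_i=2$ and $\rho_i<p^8$, then $\sqrt{AB}\le\sqrt{\rho_i}\le p^2q^{(c-2)/4}$. These outcomes contribute at most $Cp^2\le Cp\varepsilon^{3/2}$ per node.

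For (b), define $A,B$ using the $c-1$ probes other than $a$. Then

$$v_{ia}=\sum_\tau\frac{AB}{A+B}\le\sum_{|\tau|\le2}A+\sum_{|\tau|\ge3}\sqrt{AB}.$$

The inequality $c\binom{c-1}jx^{c-1-j}\le(j+1)(1-x)^{-j-1}$ gives $cv_{ia}\le Cp+C\sqrt{p\omega^3}\le Cp$. Also $v_{ia}\le\sum_\tau\sqrt{AB}\le(\sqrt q+\sqrt\omega)^{c-1}$. Hence $c\sqrt{v_{ia}}\le Cc^{-6}$, which is at most $Cp^2$ for a hub. □

### 4.2 An entropy inequality on the tree

We will reveal the states of the marked nodes. This costs little entropy, but the information could in principle spread far. The next two lemmas show that its total effect is small.

For an edge $e=(i,a)$, put $Y_e=Y_{ia}$ and $Z_e=(Y_e,T_a)$. Put $Z_a=(Z_e)_{e\ni a}$ and $Z_i=(X_i,(Z_e)_{e\ni i})$. These variables form a Markov field on the tree: the two sides of $e$ are independent given $Z_e$, and the branches at a vertex $v$ are independent given $Z_v$.

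The *plain* observations are $O_a=T_a$ and $O_i=T_{\partial i}$. The *enriched* observations are $O_a^+=O_a$ and $O_i^+=(O_i,X_i1\{i\text{ marked}\})$. Each is a function of the corresponding $Z_v$.

Fix radii $r\ge2$ and $s\ge0$. For adjacent vertices $v,u$, consider the vertices $w$ on $v$'s side of their edge, and define the *messages*

$$\mathcal M_{v\to u}=\sigma(O_w:\mathrm{dist}(w,v)<r),$$

$$\mathcal M^+_{v\to u}=\sigma(O_w:\mathrm{dist}(w,v)<r+s)\vee\sigma(O_w^+:\mathrm{dist}(w,v)<s).$$

Let $\mathcal F_e$ be generated by the two plain messages on $e$. Let $\mathcal F_v$ be generated by $O_v$ and the plain messages entering $v$. Define $\mathcal F_e^+$ and $\mathcal F_v^+$ from the enriched objects in the same way. For a vertex or edge $x$, put

$$J_x=H(Z_x\mid\mathcal F_x)-H(Z_x\mid\mathcal F_x^+)\ge0 .$$

**Lemma 3.** $\sum_vJ_v-\sum_eJ_e\le\Gamma$.

*Proof.* Let $S(s)=\sum_vH(Z_v\mid\mathcal F_v^+)-\sum_eH(Z_e\mid\mathcal F_e^+)$, and let $S$ be the same expression with plain observations. At $s=0$ the enriched messages equal the plain ones, so $S-S(0)\le\Gamma$. It remains to show that $S(s)$ is nondecreasing.

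For $e\ni v$, let $\alpha,\beta$ be the enriched messages entering and leaving $v$ along $e$. Let $\alpha',\beta'$ be their versions at $s+1$. Then $\mathcal F_v^+=\alpha\vee\beta'$. The new incoming messages are independent given $Z_v$ and $\mathcal F_v^+$. So the entropy at $v$ drops by at most $\sum_{e\ni v}I(Z_e;\alpha'\mid\alpha,\beta')$.

The entropy at $e$ drops by

$$I(Z_e;\alpha'\mid\alpha,\beta')+I(Z_e;\beta'\mid\alpha,\beta)\ \ge\ I(Z_e;\alpha'\mid\alpha,\beta')+I(Z_e;\beta'\mid\alpha',\beta).$$

The inequality holds because $\alpha'$ and $\beta'$ are independent given $Z_e,\alpha,\beta$. The two terms on the right are those charged to $e$ by its two endpoints. Summing over the network proves the claim. □

We now choose $r$. Let $\Delta(r)$ be the drop in $\sum_eH(Z_e\mid\mathcal F_e)$ when $r$ is replaced by $r+1$. Given $X_{\partial a}$ and $T_a$, the variable $Y_{ia}$ is independent of all other outcomes. It vanishes when $T_a=0$. Therefore

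$$\sum_{r\ge2}\Delta(r)\le\sum_{(i,a)}E\Big[1\{T_a=1\}\sum_{j\in\partial a}H_j\Big]\le k\sum_jE[N_jH_j]\le Ckn\sqrt p .$$

Fix $r\le2+p^{-3}$ such that $\Delta:=\Delta(r)\le Cnp^2$. From now on, $s\ge2$ is even.

### 4.3 The contribution of a probe

Let $e=(i,a)$ and $v\in\{i,a\}$. For a function $\phi\ge0$ of $T_{\partial i}$, define

$$J_{v,e}[\phi]=E\Big[\phi\,\Big(h\big(P(Y_e=1\mid\mathcal F_v)\big)-h\big(P(Y_e=1\mid\mathcal F^+_v)\big)\Big)\Big].$$

Let $L_e$ be the indicator that some probe in $\partial i\setminus a$ fails. Put

$$D_a=2J_a-\sum_{e\ni a}J_{a,e}[L_e],\qquad V_a=\sum_{i\in\partial a}v_{ia}\le1 .$$

The next lemma uses the independence of the competing explanations of a probe. Wherever two explanations are plausible, a third one is reasonably likely to be present, and this makes $D_a$ control $J_a$.

**Lemma 4.** *For every probe $a$, we have $\sum_{e\ni a}J_{a,e}[1]\le2J_a$ and*

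$$J_a\le\frac C\varepsilon D_a+C\sqrt\varepsilon\,V_a+C\sum_{\text{hubs }i\in\partial a}\sqrt{v_{ia}} .\tag{2}$$

*Proof.* Write $L_i$ for $L_{(i,a)}$. Let $\mathcal C_i\subset\mathcal C_i^+$ be the information in $\mathcal M_{i\to a}$ and $\mathcal M^+_{i\to a}$, with $T_a$ left out and with marks computed as if $T_a=1$. We may use these fields in place of the messages, because $Y_{\partial a}=0$ when $T_a=0$. The pairs $(X_i,\mathcal C_i^+)$ are independent of each other and of the noise at $a$.

Give each $i\in\partial a$ one of its two fields. Let $\pi_i$ be the resulting conditional probability that $X_i=1$, and set

$$u_i=1-(1-q_{ia})\pi_i,\qquad W=(1-\ell)\prod_iu_i .$$

Let $W_i$ be the product $W$ with the factor $u_i$ omitted. If $L_i=0$, then $i$ is unmarked and $Z_{(i,b)}=(0,0)$ for all $b\in\partial i\setminus a$. Both fields then give the same $\pi_i$.

Condition on the chosen fields and on $T_a$. By the chain rule, the entropy of $Y_{\partial a}$ and the $L_i$-weighted entropy of $Y_{ia}$ are, respectively,

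$$\mathcal E=\sum_iEh(u_i)-Eh(W)+\text{const},\qquad \mathcal E_i=E\big[L_i\big(h(u_i)+u_ih(W_i)-h(W)\big)\big].$$

We expand these using

$$h(x)=-x\log x+x-\sum_{d\ge2}w_dx^d,\qquad w_d=\frac1{d(d-1)} .$$

*Switching the fields.* Number the nodes of $\partial a$ and switch them from plain to enriched in that order. At step $j$, the variable $u_j$ is replaced by $u_j^+$, where $E[u_j^+\mid\mathcal C_j]=u_j$. Put

$$\eta_j=(1-EW_j)\,E[u_j^+\log u_j^+-u_j\log u_j]\ge0 .$$

For each $d$ and each $i\ne j$, using the fields in force at step $j$, put

$$\delta_j=E(u_j^+)^d-Eu_j^d\ge0,\qquad Q=1-EW_j^d,\qquad x_i=1-Eu_i^d,$$

$$\tilde x_i=E[L_i(u_i-u_i^d)],\qquad M_i=(1-\ell)^d\prod_{i'\ne i,j}(1-x_{i'}).$$

By independence, $\mathcal E$ and $\mathcal E_j$ both drop by $\eta_j+\sum_dw_d\delta_jQ$. For $i\ne j$, the quantity $\mathcal E_i$ drops by $\sum_dw_d\delta_j\tilde x_iM_i$. With $G=Q-\sum_{i\ne j}\tilde x_iM_i$, this gives

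$$J_a=\sum_j\Big(\eta_j+\sum_dw_d\delta_jQ\Big),\qquad D_a=\sum_j\Big(\eta_j+\sum_dw_d\delta_jG\Big).\tag{3}$$

Now $Q$ is the probability that at least one of certain independent events occurs, their probabilities being $x_i$ for $i\ne j$ and $1-(1-\ell)^d$. Counting only the cases where exactly one or two of the former occur gives

$$Q\ge\sum_{i\ne j}x_iM_i\Big(1+\tfrac12\sum_{i'\ne i,j}x_{i'}\Big).\tag{4}$$

Also $x_i-\tilde x_i\ge E(1-u_i)\ge(1-q)p_i$. Hence $G\ge0$. All of this remains true with $L_i$ replaced by 1, which proves the first assertion.

*Comparing $Q$ with $G$.* Put $z_i=E[L_i(1-\pi_i)(1-u_i^d)]$. For either choice of field,

$$\tilde x_i\le z_i+p_i,\qquad z_i\le\min(x_i,\ c_i\omega,\ dv_{ia}).\tag{5}$$

Moreover, $\delta_j\le z_j$, where $z_j$ is computed with the plain field. This follows from convexity, since

$$E[(u_j^+)^d\mid\mathcal C_j]\le1-\pi_j+\pi_jq_{ja}^d\le1-\pi_j+\pi_ju_j^d,$$

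and $u_j^+=u_j$ when $L_j=0$.

By (4) and (5),

$$G\ge(1-q)\sum_{i\ne j}p_iM_i+\tfrac12\sum_{i\ne j}z_iM_i\sum_{i'\ne i,j}z_{i'},\qquad Q\le CG+\sum_{i\ne j}z_iM_i .$$

For a given $d$, call step $j$ *good* if $\sum_{i\ne j}z_i-\max_{i\ne j}z_i\ge\varepsilon$, and *bad* otherwise. At a good step, the last display gives $Q\le CG/\varepsilon$.

At a bad step, $Q\le CG+\sum_{i\ne j}z_i$. Nodes that are not hubs have $z_i\le c_i\omega\le\varepsilon$. Thus

$$\sum_{i\ne j}z_i\le\min(2\varepsilon,dV_a)+\sum_{\text{hubs }i}\min(1,dv_{ia}).$$

Let $j_0$ be the first bad step. At that step all nodes $i>j_0$ are still plain, so $\sum_{i>j_0}\delta_i\le\sum_{i>j_0}z_i\le2$. Consequently $\sum_{j\text{ bad}}\delta_j\le\min(3,dV_a)$.

Substituting in (3),

$$J_a\le\frac C\varepsilon D_a+\sum_dw_d\min(3,dV_a)\Big[\min(2\varepsilon,dV_a)+\sum_{\text{hubs }i}\min(1,dv_{ia})\Big].$$

For the first term in brackets, use the bound $\sqrt{2\varepsilon dV_a}$ when $d\le1/V_a$ and the bound $2\varepsilon$ otherwise. Its total contribution is at most $C\sqrt\varepsilon V_a$. For the second, use $\min(1,dv)\le\sqrt{dv}$. This proves (2). □

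We now share each edge between its endpoints. For $v\in e$ we have $\mathcal F_e^+\subset\mathcal F_v^+$, and $\mathcal F_v$ is contained in the plain field of $e$ at radius $r+1$. It follows that

$$\sum_eJ_e\le\Delta+\sum_{e=(i,a)}\Big(J_{a,e}[\phi_e]+J_{i,e}[1-\phi_e]\Big)\tag{6}$$

for any weights $\phi_e\in[0,1]$ determined by $T_{\partial i}$.

Take $\phi_e=L_e/2$. We claim that

$$\sum_{e\ni i}J_{i,e}[1-\phi_e]\le J_i+E[N_iH_i1\{N_i\ge3\}].\tag{7}$$

Condition on $T_{\partial i}$. Only failed probes contribute, and each contributes at most the information gained about $Z_i$. If $N_i\le2$, their weights sum to at most 1. If $N_i\ge3$, note that the $Y_e$ with $e\ni i$ are independent given $X_i$ and $\mathcal F_i$. Hence

$$\sum_eI(Y_e;\mathcal F_i^+\mid\mathcal F_i)\le N_iH_i+I\big((Y_e)_{e\ni i};\mathcal F_i^+\mid\mathcal F_i,X_i\big),$$

and the last term is at most the information gained about $Z_i$. This proves (7).

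Lemma 3, (6) and (7) give $\sum_aD_a\le4\Gamma+2\Delta$. Lemmas 2 and 4 then give $\sum_aJ_a\le Cnp\sqrt\varepsilon$.

Finally, apply (6) with $\phi_e=1$, together with the first assertion of Lemma 4. This gives $\sum_eJ_e\le\Delta+2\sum_aJ_a$. By Lemma 3,

$$\sum_iJ_i\le\Gamma+\Delta+\sum_aJ_a\le Cnp\sqrt\varepsilon .\tag{8}$$

This bound is uniform in $s$.

### 4.4 Correlation decay once marked nodes are known

Return to the finite network. Let $i$ be regular, with $2t\ge r+s+3$. Then $X_i$, $\mathcal F_i$ and $\mathcal F_i^+$ have the same joint law as on the tree. Let $\mathcal F^*$ be generated by $\mathcal F_i^+$, all outcomes, and all states at distance at least $s$ from $i$. We show that, for $s$ of order $p^{-9}$,

$$\big|P(X_i=1\mid\mathcal F^*)-P(X_i=1\mid\mathcal F_i^+)\big|\le p^2 .\tag{9}$$

Fix the observations and vary the boundary states over their feasible values. We may assume that $i$ is unmarked. Passed probes are absorbed into the odds $\rho_j$, and known states are absorbed into constants.

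An unmarked node $j$ has at most one failed probe $b$ besides the failed probe leading towards $i$. The odds that it sends towards $i$ are either $\rho_j$ or

$$o_j=\rho_j\frac{1-q_{jb}W}{1-W},\qquad W=Q_b\prod_{j'}u_{j'},\qquad u_{j'}=\frac{1+q_{j'b}\,o_{j'}}{1+o_{j'}} .$$

Here $j'$ ranges over the unknown children of $b$, and $Q_b\le1$.

Call a message *variable* if it depends on the boundary. Its sender is unmarked and has two failed probes, so the message is at least $p^8$. Put $\theta_0=(1-q)p^8/2$. If $b$ has a child with a variable message, then $W\le1-\theta_0$. So at distance at most $s-4$ from $i$, each variable $\log o_j$ oscillates by at most $\log(1/\theta_0)$.

Differentiation gives

$$\sum_{j'}\Big|\frac{\partial\log o_j}{\partial\log o_{j'}}\Big|\le\frac W{1-W}\sum_{j'}(1-u_{j'})\le\frac{W\log(1/W)}{1-W}\le\sqrt W .$$

The oscillation therefore contracts by a factor $\sqrt{1-\theta_0}$ at each further level. The root has at most two failed probes, so its log-odds oscillate by at most $2(1-\theta_0)^{(s-6)/4}\log(1/\theta_0)$. This is at most $p^2$ for a suitable $s\le Cp^{-9}$. Since $P(X_i=1\mid\mathcal F_i^+)$ is an average over boundaries, (9) follows.

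The fields defining $P(X_i=1\mid\mathcal F_i)$, $b_i$, $\mu_i$ and $P(X_i=1\mid\mathcal F^*)$ are nested in this order. By orthogonality of martingale increments, Pinsker's inequality and (9),

$$E(b_i-\mu_i)^2\le J_i/2+p^4 .$$

With (8), this gives $\Phi\le Cp\sqrt\varepsilon\le Cp\gamma^{1/3}$.

### 4.5 Large leaks

Suppose now that $\ell>\gamma^{2/3}p^{1/3}$. Then $\xi:=(1-\ell)kp/\ell\le\gamma^{1/3}$.

Fix a regular node $i$. For $a\in\partial i$, let $T_a^0$ indicate that $i$ or the leak fires $a$. The full outcome vector is a function of $T^0_{\partial i}$ and of variables independent of $(X_i,T^0_{\partial i})$. Define $A,B$ as in Lemma 2, put $f=AB/(A+B)$, and let $f^0$ be the analogue of $f$ for $T^0_{\partial i}$. Comparing minimum mean-square errors,

$$E(b_i-\mu_i)^2\le\sum_\tau\big(f(\tau)-f^0(\tau)\big).$$

For either value of $X_i$, the outcome $T_a=1$ is at most $1+\xi$ times as likely as $T_a^0=1$, and $T_a=0$ is no more likely than $T_a^0=0$. As $f$ is increasing and homogeneous in $(A,B)$, we get $f^0\ge(1+\xi)^{-|\tau|}f$. Therefore

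$$E(b_i-\mu_i)^2\le\xi\sum_\tau|\tau|f(\tau).\tag{10}$$

If $\ell\le p^{1/6}$, then $\omega\le2p^{1/6}$. Since $f\le\min(A,\sqrt{AB})$, inequality (1) with $J=6$ bounds the sum in (10) by $5p+C\sqrt p\,\omega^3\le Cp$.

Suppose instead that $\ell>p^{1/6}$. Each probe passes with probability at least $(1-\ell)/2$ when $X_i=0$. Its Bhattacharyya coefficient is therefore at most $1-(1-\sqrt q)^2(1-\ell)/4$. If $(1-\ell)c_i\ge C\log(1/p)$, this gives $\sum_\tau f\le p^2\le p\gamma$. Otherwise, (10) is at most

$$\xi c_ip\le Cp\,\gamma p^{1/6}\log(1/p)\le Cp\gamma .$$

In every case $E(b_i-\mu_i)^2\le Cp\gamma^{1/3}$. This completes the proof of Theorem 1. □

## 5 Lower Bound on the Excess Error

**Theorem 5.** *There are absolute constants $c_0,K>0$ such that, for all sufficiently small $p$, there is a sequence of random noiseless networks with the following properties. Priors are at most $p$, probes have length at most $Kp^{-2/3}$, and each node lies on at most four probes. For every fixed $t$, along the sequence,*

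$$E\beta_t\to0\qquad\text{and}\qquad\liminf E[BER_t-BER^*]\ge c_0p .$$

Here noiseless means $q_{ia}=0$ and $q_{leak}=1$. Auxiliary notation in this section is independent of Section 4.

We use the planted matching model $\mathfrak M(N,g)$. It has three layers of $N$ vertices. A uniformly random perfect matching supplies $N$ *true* triples, and each of the $N^3$ possible triples receives a Poisson$(g)$ number of *false* copies. We observe all triples but not their types. The posterior is uniform over the $Z$ perfect matchings of the observed hypergraph.

Let $\mu_e$ be the posterior probability that the triple $e$ is true. For $0<\theta<1$, define

$$R_\theta(N,g)=E\sum_e\min\{(1-\theta)\mu_e,\ \theta(1-\mu_e)\}.$$

This is the Bayes *$\theta$-risk*, in which a miss costs $1-\theta$ and a false alarm costs $\theta$. It is nondecreasing in $N$ and in $g$, as one sees by revealing a random true triple or a random subset of the false ones.

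### 5.1 Density evolution

Suppose that $gN^2\to\lambda^3$. Locally the model is a tree in which each vertex lies on one true triple and a Poisson$(\lambda^3)$ number of false ones.

For the branch below a vertex, let $U/\lambda$ be the likelihood ratio of "matched within the branch" to "not matched within the branch", distributed under the latter hypothesis. At depth zero, $U=\lambda$. Being matched within the branch adds one true triple to a Poisson process of false ones. So one more level replaces $U$ by $F_\lambda(U)$, where

$$Ee^{-zF_\lambda(U)}=e^{-\Lambda(z)},\qquad\Lambda(z)=\lambda E[V(1-e^{-z/V})],\qquad V=U_1U_2 .$$

Subscripts denote independent copies, and we identify variables with their laws. The posterior odds against a true root triple are $U_1U_2U_3$.

Write $U'\preceq U$ if $E\min(U',x)\le E\min(U,x)$ for all $x>0$. Put $\alpha(U)=E\sqrt U$. We need three properties, for laws with bounded means.

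1. $F_\lambda(U)$ is weakly continuous in $(\lambda,U)$ and has mean at most $\lambda$. This follows from the formula for $\Lambda$.
2. $F_\lambda(U)$ is $\preceq$-monotone in $\lambda$ and in $U$. For $\lambda$, use superposition of Poisson processes. For $U$, let $K'$ bound the means. Then $U/K'$ is the likelihood ratio of a binary experiment, and $\preceq$ means "more informative" in Blackwell's order [2]. The variable $F_\lambda(U)/\lambda$ is the likelihood ratio of the above tree experiment with false degree $\lambda K'^2$, and that construction preserves the order.
3. $\alpha(F_\lambda(U))\le\lambda\alpha(U)^2$. Indeed, $F_\lambda(U)$ is a sum of Poisson points, and the square root is subadditive.

The iterates starting from $U=\lambda$ decrease to the largest fixed point $U_\lambda$, which is nondecreasing in $\lambda$.

Let $\psi(y)=\log(1+y)+y\log(1+1/y)$. Define the Bethe entropy

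$$S_\lambda(U)=3E\log(1+U_1U_2U')-2E\psi(U_1U_2U_3),$$

where $U'=F_\lambda(U)$ is independent of $U_1,U_2$. This function is continuous, since both integrands are $O(\sqrt y)$, and $S_\lambda(0)=0$.

**Lemma 6.** *The threshold $\lambda_0=\inf\{\lambda:U_\lambda\ne0\}$ is positive and finite. The limit $U_*=\lim_{\lambda\downarrow\lambda_0}U_\lambda$ is a fixed point of $F_{\lambda_0}$, and $S_{\lambda_0}(U_*)<0$.*

*Proof.* We first show that

$$U'=F_\lambda(U)\preceq U\quad\Longrightarrow\quad S_\lambda(U')\ge S_\lambda(U),\tag{11}$$

with strict inequality if $U'\ne U$.

Use $\log(1+Vx)=\int_0^\infty(1-e^{-zx})e^{-z/V}\,dz/z$ and integrate by parts. This gives

$$E\log(1+VU')=\lambda^{-1}\int_0^\infty(\Lambda-1+e^{-\Lambda})\,\frac{dz}{z^2},$$

which is convex in $\Lambda$. Let $\Psi_j$ be $E\psi$ of a product of three independent factors, $j$ of law $U'$ and $3-j$ of law $U$. Since

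$$\int_0^\infty(1-e^{-zx})\,V(1-e^{-z/V})\,\frac{dz}{z^2}=\psi(Vx),$$

the tangent inequality for this convex functional gives

$$S_\lambda(U')-S_\lambda(U)\ge3(\Psi_3-\Psi_1)-2(\Psi_3-\Psi_0)=(\Psi_3-2\Psi_2+\Psi_1)+2(\Psi_2-2\Psi_1+\Psi_0).$$

Both second differences are nonnegative, because

$$\psi(x_1x_2x_3)=\int_0^\infty\!\!\int_0^\infty\min(x_1,a)\min(x_2,b)\,\frac{2x_3^2}{(1+abx_3)^3}\,da\,db .$$

The last one is positive if $U'\ne U$, since then $U\ne0$. This proves (11).

Property 3 gives $\lambda_0\ge1$. For constant $U=\lambda$, we have

$$S_\lambda(U)=3E\log(1+\mathrm{Poisson}(\lambda^3))-2\psi(\lambda^3),$$

which is positive for large $\lambda$. Then (11) forces $U_\lambda\ne0$, so $\lambda_0<\infty$. Property 3 also gives $\alpha(U_\lambda)\ge1/\lambda$ for $\lambda>\lambda_0$. By continuity, $U_*$ is a fixed point with $\alpha(U_*)\ge1/\lambda_0$.

For $\lambda<\lambda_0$, the iterates of $F_\lambda$ starting from $U_*$ decrease, and their limit is the only fixed point, 0. Let $\tilde U_\lambda$ be the last iterate with $\alpha\ge1/(2\lambda_0)$. Take a subsequential limit $\tilde U$ as $\lambda\uparrow\lambda_0$. Then

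$$F_{\lambda_0}(\tilde U)\preceq\tilde U\ne0,\qquad\alpha(F_{\lambda_0}(\tilde U))\le\frac1{2\lambda_0},\qquad S_{\lambda_0}(\tilde U)\ge S_{\lambda_0}(U_*).$$

By property 3, the iterates of $F_{\lambda_0}$ starting from $\tilde U$ decrease to 0. In particular, $\tilde U$ is not a fixed point. The strict form of (11) now gives $S_{\lambda_0}(\tilde U)<0$. □

### 5.2 Exact inference does better

Let $r_\lambda(\theta)=E\min(1-\theta,\ \theta U_1U_2U_3)$ with $U=U_\lambda$. This is the $\theta$-risk per true triple of the best decoder on the infinite tree. As $\lambda\downarrow\lambda_0$, it decreases to the corresponding quantity $r_*(\theta)$ for $U_*$.

**Lemma 7.** *There are $\lambda>\lambda_0$, $\theta\in(1/3,1)$, $c>0$, and sequences $N_j\to\infty$ and $g_j$ with $g_jN_j^2\to\lambda^3$, such that*

$$R_\theta(N_j,g_j)\le N_j\,(r_*(\theta)-c).$$

*Proof.* Put $\varphi(\theta)=1/\theta-2/(1-\theta)$. For $x\in[0,1]$,

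$$-x\log x+2(1-x)\log(1-x)=\int_0^1\varphi(\theta)\min\{(1-\theta)x,\theta(1-x)\}\,d\theta .\tag{12}$$

Divide by $x$, set $x=1/(1+U_1U_2U_3)$ with $U=U_*$, and take expectations. This gives $\int\varphi r_*=S_{\lambda_0}(U_*)$. By Lemma 6 and dominated convergence, we can choose $\lambda_2>\lambda_1>\lambda_0$ with

$$\int_0^{1/3}(r_{\lambda_2}-r_*)\,\frac{d\theta}\theta<-S_{\lambda_0}(U_*).\tag{13}$$

Let $H(N,g)=E\log Z$. Deleting a random true triple and its vertices leaves $\mathfrak M(N-1,g)$. Differentiating in $g$ amounts to adding a false triple. Hence

$$H(N,g)-H(N-1,g)=-\frac1NE\sum_e\mu_e\log\mu_e,$$

$$g\,\partial_gH(N,g)=-E\sum_e(1-\mu_e)\log(1-\mu_e).$$

For bounded $gN^2$, these quantities are $O(1)$ and $O(N)$, respectively, and $H=O(N)$. By (12),

$$\mathcal B(N,g):=\frac1N\int\varphi(\theta)R_\theta(N,g)\,d\theta=H(N,g)-H(N-1,g)-\frac2Ng\,\partial_gH(N,g).$$

Let $I_N=[\lambda_1^3/N^2,\lambda_2^3/N^2]$ and $Q_N=\int_{I_N}H(N,g)\,dg/g\ge0$. On the logarithmic scale, $I_{N-1}$ is $I_N$ shifted by $2/N+O(N^{-2})$. The resulting boundary terms cancel the integral of the derivative term up to $O(1/N)$, so

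$$\int_{I_N}\mathcal B(N,g)\,\frac{dg}g=Q_N-Q_{N-1}+O(1/N).$$

Since $Q_N\ge0$, the right side has nonnegative upper limit. Thus there are $N_j\to\infty$ and $g_j\in I_{N_j}$ with $\liminf\mathcal B(N_j,g_j)\ge0$.

The functions $R_\theta(N_j,g_j)/N_j$ are uniformly Lipschitz in $\theta$ and bounded by $\min(1-\theta,\lambda_2^3\theta)$. Pass to a subsequence on which they converge to some $r(\theta)$ and $g_jN_j^2\to\lambda^3$. Then $\int\varphi r\ge0$. Also $r\le r_\lambda\le r_{\lambda_2}$, because exact inference is at least as good as any local decoder.

Now $\int\varphi(r-r_*)\ge-S_{\lambda_0}(U_*)$. On $(0,1/3)$ we have $0\le\varphi\le1/\theta$, so (13) implies $\int_{1/3}^1\varphi(r-r_*)>0$. Since $\varphi<0$ on $(1/3,1)$, some $\theta$ in that interval satisfies $r(\theta)<r_*(\theta)$. □

### 5.3 Proof of Theorem 5

Take the objects supplied by Lemma 7. Fix $\nu\in(\lambda_0^3,\lambda^3)$, and fix $s_0\in(0,c/10)$ with $(1-s_0)^3\nu>\lambda_0^3$. A small constant $\zeta\in(0,1)$ will be chosen below. Put

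$$p_0=\frac p3,\qquad\frac{p_1}{1-p_1}=\frac{1-\theta}\theta\cdot\frac{p_0}{1-p_0},\qquad\kappa=\Big(\frac\nu{p_0^2}\Big)^{1/3},\qquad m=\Big\lfloor\frac{N_j}{\kappa p_0}\Big\rfloor .$$

Since $\theta>1/3$, we have $p_1\le p$.

*The network.* Take three layers of $m$ probes. On each triple of probes, one from each layer, place Poisson$(\kappa/m^2)$ *ordinary* nodes with prior $p_0$ and Poisson$(\zeta\kappa/m^2)$ *special* nodes with prior $p_1$. Give each node a private probe of length one with probability $s\le s_0$, and let $\mathcal S$ be the set of such nodes. Finally, delete the probes longer than $3\kappa$. For fixed $p$, this network is locally tree-like as $j\to\infty$, and it satisfies the required degree bounds.

*Side information.* Let $G$ consist of the outcomes that the deleted probes would have had, the states of the special nodes, and the list of faulty nodes that share a layer probe with another faulty node. Let $T$ denote the outcomes of the remaining layer probes. All entropies are conditional on the network.

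The three parts of $G$ have small entropy.

- The first has entropy at most $3me^{-\Omega(\kappa)}$.
- Given the first part and $T$, only special nodes with three failed probes are in doubt. Their expected number is $O(\zeta\kappa m(p+\kappa^3p^3))=O(\zeta N_j)$.
- The third has entropy at most $2\kappa m\,h(6\kappa p^2)$.

Hence $H(G\mid T)\le N_j(O(\zeta)+o_p(1))$, where $o_p(1)\to0$ as $p\to0$.

By the chain rule, the derivative in $s$ of $I(X_{\mathcal S};G\mid T)$ is at least $\sum_iI(X_i;G\mid T,X_{\mathcal S})$. We may therefore choose $s\le s_0$ such that

$$\sum_iI(X_i;G\mid T,X_{\mathcal S})\le H(G\mid T)/s_0 .\tag{14}$$

Pass to a subsequence on which $s$ converges, and write $s$ also for its limit.

*Exact inference.* Given $T$, $X_{\mathcal S}$ and $G$, call a failed layer probe *residual* if it contains no revealed fault. Call an ordinary node outside $\mathcal S$ residual if its three probes are residual. The unrevealed faults form a perfect matching of the residual probes.

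Healthy nodes form a Poisson process independent of the faults. So, given the number $N$ of unrevealed faults, the residual problem is exactly $\mathfrak M(N,g)$, with $g=(1-s)(1-p_0)\kappa/m^2$. In probability,

$$N/N_j\to\chi:=(1-s)e^{-3\kappa(p_0+\zeta p_1)}<1,\qquad gN^2\to\hat\lambda^3:=\chi^2(1-s)(1-p_0)\nu .$$

For small $p$, we have $\hat\lambda>\lambda_0$ and $\chi\ge1-c/5$. Also $g\le g_j$ for large $j$. By monotonicity and Lemma 7, the total $\theta$-risk of the ordinary nodes, with $G$ known, is at most $N_j(r_*(\theta)-c+o(1))$.

Let $\mu$ and $\mu'$ be the posteriors of a node without and with $G$. Withholding $G$ raises its risk by at most $E[|\mu'-\mu|1\{\max(\mu,\mu')\ge\theta\}]$. By Pinsker's inequality, Cauchy–Schwarz and (14), the total increase is $O\big((N_jH(G\mid T)/s_0)^{1/2}\big)$. Choose $\zeta$ small and then $p$ small, so that this is at most $cN_j/5$.

There are asymptotically $N_j/p_0$ ordinary nodes. The optimal $\theta$-risk of a typical one therefore has upper limit at most

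$$p_0\,(r_*(\theta)-4c/5).\tag{15}$$

*Local inference.* For fixed $t$, the neighborhood of an ordinary node converges to a Galton–Watson tree. Give the decoder this whole tree, its outcomes, and $G$.

If the root is residual, its residual component is the tree of Section 5.1 with parameter $\hat\lambda$. The rest of the tree hangs from nonresidual healthy nodes, whose numbers and subtrees are independent of the states in that component. The root is an unrevealed fault with probability $p_0\chi$. Thus every decoder of radius $2t$ has limiting $\theta$-risk at least

$$p_0\chi\,r_{\hat\lambda}(\theta)\ge p_0\,(r_*(\theta)-c/5).\tag{16}$$

*Bit errors.* By the Poisson construction, the network seen from a typical special node has the same law as the network seen from a typical ordinary node, apart from the root's prior. By the choice of $p_1$, the Bayes error probability at a special node equals the corresponding $\theta$-risk at an ordinary node multiplied by $(1-p_1)/(\theta(1-p_0))\ge1/2$. This holds for both local and global observations.

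By (15) and (16), the limiting excess error of BP at a typical special node is at least $3cp_0/10$. Special nodes make up a fraction $\zeta/(1+\zeta)$ of the network, and the excess is nonnegative at all other nodes. This proves the theorem. □

## 6 Random Bipartite Networks

The experiments of [17] used priors up to $1/2$, where Theorem 1 says little. In that range, the advantage of short probes has a more elementary explanation for large networks.

Give all nodes prior $p$ and all links inhibition probability $q$. Let each of $\lfloor Rn\rfloor$ probes choose $k$ nodes uniformly at random. Let $e_t(k)$ be the limit of $E[BER_t]$ as $n\to\infty$.

**Proposition 8.** *If $(k+1)p(1-q)\ge1$, then $e_t(k+1)\ge e_t(k)$ for all $t$, $R$ and $q_{leak}$.*

*Proof.* The quantity $e_t(k)$ is the Bayes error on a tree with $t$ levels of probes. Each node has Poisson$(Rk)$ child probes, each with $k-1$ further nodes. We show by induction on $t$ that the tree with length $k+1$ is less informative about its root than the tree with length $k$. The case $t=0$ is trivial.

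In the tree with length $k+1$, first replace the subtrees below the root's probes by the more informative subtrees with length $k$. Then, in each of the root's probes, reveal whether one designated further node fires it. If it does, the probe is useless. If it does not, the probe acts as one of length $k$. The number of useful probes is Poisson with mean $R(k+1)(1-p(1-q))\le Rk$. This experiment is a thinning of the tree with length $k$. □

For $p=0.5$ and $q\le0.5$, as in [17], the condition holds for all $k\ge3$.

## 7 Conclusions

On locally tree-like noisy-OR networks with inhibition probabilities bounded away from 1, the probe length $p^{-2/3}$ separates two regimes. Below it, local message passing matches exact inference up to an additive $o(p)$, whatever the node degrees and the common leak. At a constant multiple of it, every decoder of fixed radius can lose a constant multiple of $p$.

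We have not optimized the exponent $1/6$ or the number of rounds in Theorem 1. Theorem 5 concerns a fixed number of rounds as the network grows, and does not assert computational hardness. Two questions remain open. One is whether the excess error tends exactly to zero when $kp^{2/3}$ is a small constant. The other is what happens when probes share long path segments, so that short cycles are common.

## References

[1] U. Adomaityte, A. Toshniwal, G. Sicuro, and L. Zdeborová. Planted matching problems on random hypergraphs. arXiv:2209.03423, 2022.

[2] D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24, 1953.

[3] L. Bowen. A measure-conjugacy invariant for free group actions. *Annals of Mathematics*, 171, 2010.

[4] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, A. S. Wein, and I. Zadik. Statistical and computational phase transitions in group testing. arXiv:2206.07640, 2022.

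[5] A. Coja-Oghlan, M. Hahn-Klimroth, P. Loick, and M. Penschuck. Efficient and accurate group testing via Belief Propagation: an empirical study. arXiv:2105.07882, 2021.

[6] V. Gandikota, E. Grigorescu, S. Jaggi, and S. Zhou. Nearly optimal sparse group testing. arXiv:1708.03429, 2017.

[7] O. Gebhard, M. Hahn-Klimroth, O. Parczyk, M. Penschuck, M. Rolvien, J. Scarlett, and N. Tan. Near-optimal sparsity-constrained group testing: improved bounds and algorithms. arXiv:2004.11860, 2020.

[8] O. J. Heilmann and E. H. Lieb. Theory of monomer-dimer systems. *Communications in Mathematical Physics*, 25, 1972.

[9] L. Hintze, L. Krieg, O. Scheftelowitsch, and H. Zhu. Noisy linear group testing: exact thresholds and efficient algorithms. arXiv:2411.03839, 2024.

[10] S. Kumar, A. J. Young, N. Macris, and H. D. Pfister. Threshold saturation for spatially coupled LDPC and LDGM codes on BMS channels. *IEEE Transactions on Information Theory*, 60, 2014.

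[11] C. Lin, J. Liu, and P. Lu. A simple FPTAS for counting edge covers. In *Proc. SODA*, 2014.

[12] C. Méasson, A. Montanari, and R. Urbanke. Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding. *IEEE Transactions on Information Theory*, 54, 2008.

[13] M. Mézard, M. Tarzia, and C. Toninelli. Group testing with random pools: phase transitions and optimal strategy. *Journal of Statistical Physics*, 131, 2008.

[14] A. Montanari. Estimating random variables from random sparse observations. arXiv:0709.0145, 2007.

[15] E. Mossel, J. Neeman, and A. Sly. Belief propagation, robust reconstruction and optimal recovery of block models. arXiv:1309.1380, 2013.

[16] J. Ok, S. Oh, J. Shin, and Y. Yi. Optimal inference in crowdsourced classification via belief propagation. arXiv:1602.03619, 2016.

[17] I. Rish. Distributed systems diagnosis using belief propagation. In *Proc. Allerton Conference on Communication, Control, and Computing*, 2005.

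[18] L. Villani and D. Yang. Planted matchings in random hypergraphs. arXiv:2612.05323, 2026.

[19] P. O. Vontobel. The Bethe permanent of a nonnegative matrix. *IEEE Transactions on Information Theory*, 59, 2013.

[20] Q. Yu and Y. Polyanskiy. Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. *IEEE Transactions on Information Theory*, 70, 2024.
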